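# THE BUTLER–REEDS–DAWSON SEARCH CAN TAKE ORDER $\alpha^{-1/4}$ STEPS ON THREE VALUES OF A LAPLACE TRANSFORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are given for the number of steps in the Newton search of Butler, Reeds and Dawson, which computes nonnegative, smoothed solutions of first kind integral equations. The kernel is the Laplace kernel, the data are fixed, arithmetic and integration are exact, and the smoothing parameter $\alpha$ tends to zero. For three particular measurements and an explicit set of data with nonempty interior, the search started at zero takes between two constant multiples of $\alpha^{-1/4}$ steps. Starting from the unconstrained solution, no choice of damping factors in $(0,1]$ improves this exponent, whereas continuation in $\alpha$ needs only $O(\log(1/\alpha))$ steps. For any three or more measurements, the lower bound for the search is proved for nondegenerate inconsistent data and suitable starting vectors.

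## 1. Introduction

Butler, Reeds and Dawson (1981), cited below as BRD, reduced nonnegative Tikhonov regularization with $N$ measurements to an unconstrained convex problem in $N$ variables. Their method has become a standard tool for inverting Laplace transforms in magnetic resonance (Venkataramanan et al. (2002)). This paper shows (a) that its cost can grow as a power of $1/\alpha$ on a fixed, very small problem, and (b) that on this problem better damping cannot reduce the power.

**1.1. The search.** Let $k(x)=(e^{-\mu_1x},\dots,e^{-\mu_Nx})$ for $x\ge0$, with $0<\mu_1<\dots<\mu_N$, and let $Kf=\int kf\,dx$. For $c\in R^N$ put

$$f_c=\max(0,k\cdot c),\qquad D(c)=\{x:k(x)\cdot c>0\},\qquad M(c)=\int_{D(c)}kk^\dagger\,dx,$$

where $\dagger$ denotes the transpose. By Theorem 2 and Appendix B of BRD, the minimizer of $\|Kf-g\|^2+\alpha\|f\|^2$ over $f\ge0$ is $f_c$, where $c$ minimizes the strictly convex function

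$$\psi(c)=\tfrac12\|f_c\|^2+\tfrac12\alpha\|c\|^2-g\cdot c,\qquad \psi'(c)=Kf_c+\alpha c-g. \tag{1}$$

Newton's method with damping factors $\gamma_n\in(0,1]$ is

$$c_{n+1}=(1-\gamma_n)c_n+\gamma_n\hat c_n,\qquad \hat c=(M(c)+\alpha I)^{-1}g. \tag{2}$$

By the *BRD search* we mean (2) with $\gamma_n$ the first of $1,\frac12,\frac14,\dots$ for which

$$\psi(c_{n+1})<\psi(c_n)\quad\text{or}\quad\psi'(c_{n+1})\cdot\psi'(c_n)>0. \tag{3}$$

It stops when

$$\|\psi'(c_n)\|\le\tau\|g\|. \tag{4}$$

BRD take $\tau=10^{-6}$. We work in exact arithmetic and omit their safeguards against roundoff.

**1.2. Earlier work.** The same Newton iteration was used for convex interpolation by Irvine et al. (1986), and Dontchev et al. (2001) proved its local superlinear convergence there. With full steps it is a primal-dual active set method (Hintermüller et al. (2002)). Local results of this kind do not count the steps taken before fast convergence begins. General global estimates, such as Theorem 2 of Karimireddy et al. (2018), give $O(\alpha^{-2}\log(1/\alpha))$ steps for a suitable fixed damping.

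The negative results known to us use specially constructed functions or matrices. They include cycles (Ben Gharbia and Gilbert (2012)), step counts which grow with the dimension (Dussault et al. (2019)), and slow convergence on nonconvex functions (Cartis et al. (2010)). We know of no earlier lower bound in terms of $\alpha$ for a fixed Laplace inversion problem.

Two familiar ideas lie behind what follows. Data which no nonnegative function can fit lead to point masses when smoothing is removed (see Pouchol and Verdier (2020)). Stiff penalty problems are best approached by continuation in the parameter (Fiacco and McCormick (1968), Hintermüller and Kunisch (2006)).

**1.3. Our approach.** We follow the set $D(c_n)$ rather than the values of $\psi$. In our example it shrinks quickly to a short interval in the wrong place. If the interval has half-width $w$, a full step moves it by an amount $\delta$ of order $\alpha/w^3$, so it must be narrow to move quickly. But the new squared half-width is about $w^2/3+\delta^2$, so moving widens it. The two effects balance when $w$ and $\delta$ are of order $\alpha^{1/4}$.

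In §2 we show that the BRD search soon stops damping. In §3 we make the description above exact for three measurements. Section 4 treats more measurements, the BRD choice of $\alpha$, and continuation. The letter $C$ denotes positive constants independent of $\alpha$, and $\asymp$ denotes equality up to such constants. Throughout,

$$\beta=\alpha^{1/4}.$$

## 2. The search—positive data

Let $S=\{Kf:f\in L^2,\ f\ge0\}$, and let $c_U=(KK^*+\alpha I)^{-1}g$ be the coefficient vector of the unconstrained solution. A vector is called positive if all its components are.

THEOREM 1. *Until it stops, the BRD search has the following properties.*

(a) *If $\psi'(c_n)$ is positive, then $\gamma_n=1$. After one full step, all later steps are full.*

(b) *If $g$ is positive and $c_0=0$, then $c_1$ is a positive multiple of $g$, $\gamma_1=1$, and $c_2=c_U$.*

*Proof.* For every $c$, with $\triangle$ denoting symmetric difference,

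$$\psi'(\hat c)=(M(\hat c)-M(c))\hat c=\int_{D(c)\triangle D(\hat c)}k\,|k\cdot\hat c|\,dx. \tag{5}$$

This vector is either zero or positive. If it is zero, $\hat c$ is the minimizer and passes the first test in (3). Otherwise $\hat c$ passes the second test whenever $\psi'(c)$ is positive. This proves (a).

In (b), $\hat c_0=g/\alpha$, so $D(c_1)=[0,\infty)$. The quadratic obtained by replacing $f_c$ with $k\cdot c$ in $\psi$ majorizes $\psi$, agrees with it at $c_1$, and has its unique minimum at $c_U$. Hence the full step passes the first test. ∎

We also need a way to see that the search has not stopped. Suppose $c$ passes (4) and $\|\alpha c\|\le\epsilon\|Kf_c\|$ with $\epsilon<1$. By (1), $(1-\epsilon)\|Kf_c\|\le(1+\tau)\|g\|$, and so

$$\operatorname{dist}(g,S)\le\tau\|g\|+\frac{\epsilon(1+\tau)}{1-\epsilon}\|g\|.$$

Thus, when $\tau\|g\|<\operatorname{dist}(g,S)$,

$$\|\alpha c\|\le o(1)\,\|Kf_c\|\quad\text{implies that $c$ fails (4) for small $\alpha$.} \tag{6}$$

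## 3. Three measurements

**3.1. The result.** Take $\mu=(\frac12,\frac32,\frac52)$, and let $g$ be a positive multiple of

$$(1,\ a,\ a^2-v),\qquad 0<v\le\tfrac1{100},\quad |a-\tfrac12|\le\tfrac v8. \tag{7}$$

An example is $g=(1,\,0.5,\,0.245)$. This is the transform of a point mass at $x=\log2$, with the last measurement 2% too low.

THEOREM 2. *For these rates and data, let $0<\tau\le v/2$. There are $C$ and $\alpha_0>0$, depending only on $\tau$, such that the following hold for $\alpha\le\alpha_0$.*

(a) *If $c_0=c_U$, then for every sequence $\gamma_n\in(0,1]$, no iterate of (2) with $n\le\alpha^{-1/4}/C$ passes (4).*

(b) *The BRD search started at $c_0=0$ stops after at least $\alpha^{-1/4}/C$ and at most $C\alpha^{-1/4}$ steps.*

In (a) the steps need not decrease $\psi$, and the $\gamma_n$ may be chosen with knowledge of the solution.

**3.2. An exact recursion.** Scaling $g$ scales the iterates and leaves (3) and (4) unchanged, so let $g$ equal (7). Put $t=e^{-x}$ and $u(t)=(1,t,t^2)$. The substitution $f(x)=t^{1/2}F(t)$ preserves the $L^2$-norm and gives $Kf=\int_0^1uF\,dt$. We may therefore work with the kernel $u$ on $(0,1)$.

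Call $c$ a *bump* with center $\xi$ and half-width $w$ if $u\cdot c$ is a positive multiple of $w^2-y^2$, where $y=t-\xi$ and $(\xi-w,\xi+w)\subseteq(0,1)$. The polynomials $1$, $y$, $-y^2$ and $w^2/3-y^2$ have coefficient vectors

$$b_0=(1,0,0),\quad b_1=(-\xi,1,0),\quad b=(-\xi^2,2\xi,-1),\quad b_2=b+\tfrac13w^2b_0.$$

Those belonging to $b_0,b_1,b_2$ are orthogonal on $D(c)$. Write $\hat c=Ab_0+Bb_1+qb_2$ and $z=\alpha\hat c$. Then $M(c)\hat c=g-z$ becomes

$$2wA=b_0\cdot(g-z),\qquad \tfrac23w^3B=b_1\cdot(g-z),\qquad \tfrac8{45}w^5q=b_2\cdot(g-z). \tag{8}$$

Here $b_0\cdot g=1$, $b_1\cdot g=a-\xi$ and $b\cdot g=v-(\xi-a)^2$. Since $M$ is positive semidefinite, $\|z\|$ and $\|g-z\|$ are at most $\|g\|$.

In every case below, $A$ and $q$ will be positive. Put $\eta=A/q$ and $\delta=B/(2q)$. The polynomial of the next iterate is then a positive multiple of

$$(1-\theta)(w^2-y^2)+\theta\left(\eta+2\delta y+\tfrac13w^2-y^2\right)$$

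for some $\theta\in(0,1]$, with $\theta=1$ for a full step. Completing the square gives

$$\xi_+=\xi+\theta\delta,\qquad w_+^2=(1-\tfrac23\theta)w^2+\theta\eta+\theta^2\delta^2. \tag{9}$$

In particular, $w_+^2\ge w^2/3$.

The motion of a narrow bump will be governed by the functions

$$\lambda_0(\xi)=\frac{b\cdot g}{\|b\|^2},\qquad h(\xi)=\frac{b_1\cdot b}{\|b\|^2}=\frac{2\xi+\xi^3}{1+4\xi^2+\xi^4},$$

$$d(\xi)=b_1\cdot(g-\lambda_0b)=a-\xi-\left(v-(\xi-a)^2\right)h(\xi).$$

If $|\xi-a|\le2v$, then $0.478\le\xi\le0.522$, and direct evaluation gives

$$0.54\le h\le0.55,\quad |h'|\le1,\quad 0.44v\le\lambda_0\le0.51v,\quad |d'+1|\le0.04. \tag{10}$$

Thus $d$ has exactly one zero $t_*$ in this interval, and $0.53v\le a-t_*\le0.55v$. Also, $d\le-v/4$ when $|\xi-a|\le v/4$. We shall see in §4.2 that the solution concentrates at $t_*$. The iterates first concentrate near $a$.

Finally, $b\cdot Kf\le0$ for $f\ge0$. Taking $\xi=a$ gives $\operatorname{dist}(g,S)\ge v/\|b\|\ge0.69v$, whereas $\tau\|g\|\le0.58v$. So (6) applies. A bump satisfies $\|\alpha c\|\le C\alpha w^{-3}\|Kf_c\|$. Hence, for small $\alpha$,

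$$\text{no bump with } w\ge\alpha^{3/10}\text{ passes (4).} \tag{11}$$

**3.3. Proof of the lower bounds.** Let $w_1>0$ be a small constant, to be fixed below.

*Step 1: the initial contraction.* Suppose $w\ge w_1$ and $|\xi-a|\le v/4$. Then $z=O(\alpha)$, with a constant depending on $w_1$. If $z$ is replaced by zero in (8), we obtain $q=45(b\cdot g+w^2/3)/(8w^5)$, and therefore

$$0<\eta\le\tfrac4{15}w^2,\qquad \delta=\frac{2w^2(a-\xi)}{15(b\cdot g+w^2/3)}.$$

This $\delta$ lies between $0$ and $\frac25(a-\xi)$, and $|\delta|\le w^2/27$. Restoring $z$ and using (9), we have, for small $\alpha$,

$$w_+^2\le(1-\theta/3)w^2,\qquad |\xi_+-a|\le|\xi-a|+O(\theta\alpha).$$

The vector $c_U$ results from a full step with $\xi=w=\frac12$. It is therefore a bump with $w^2\le\frac16$, and so are its successors during this phase. The first inequality bounds $\sum\theta$ over the phase, however many steps it contains. The center thus stays within $v/8+O(\alpha)$ of $a$.

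If $w$ never falls below $w_1$, then (11) finishes the proof. Otherwise, count steps from the first iterate with $w<w_1$. At that iterate,

$$w_1/\sqrt3\le w<w_1,\qquad |\xi-a|\le v/6. \tag{12}$$

*Step 2: one step of a narrow bump.* Consider the region

$$|\xi-a|\le v/4,\qquad \alpha^{3/10}\le w\le2w_1. \tag{13}$$

From here on, the constants $C$ do not depend on $w_1$.

By (8), $A=O(1/w)$ and $B=O(1/w^3)$, so $z=\alpha qb_2+O(\alpha^{1/10})$. The last equation of (8) gives

$$q\left(\tfrac8{45}w^5+\alpha\|b_2\|^2\right)=b_2\cdot g+o(1),$$

whence $q\asymp1/(\alpha+w^5)$. The first gives $2wA=1+\alpha q(\xi^2-w^2/3)+o(1)>0$. For small $w_1$ and $\alpha$, it follows that

$$0<\eta\le w^2/6,\qquad |\delta|\le C(\alpha/w^3+w^2). \tag{14}$$

If also $w\le\beta$, then $w^5=o(\alpha)$ and $z=\lambda_0b+o(1)$. The middle equation of (8) becomes $\frac23w^3B=d(\xi)+o(1)$. Since $d\le-v/4$,

$$|\delta|\asymp\alpha/w^3\qquad\text{when } w\le\beta. \tag{15}$$

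*Step 3: narrowing takes time.* Put $U=(\beta/w)^8$. We claim that, in the region (13), every $\theta$ gives

$$U_+\le U+C. \tag{16}$$

If $w>\beta$, then $U_+\le81$. If $w\le\beta$, then (9) and (15) give

$$\frac{w_+^2}{w^2}\ge1-\frac{2\theta}3+\frac{\theta^2U}{C}\ge1-\min\left(\frac23,\frac C{9U}\right).$$

The claim follows because $(1-s)^{-4}\le1+120s$ for $0\le s\le\frac23$.

*Step 4: the total displacement.* Suppose iterates $0,\dots,n$ lie in (13). Let $J=\theta|\delta|$ be the displacement in one step, and take all sums over these $n+1$ steps. Initially $U\le1$. By (16), the decreases of $U$ therefore total at most $C(n+1)$. There are three kinds of steps.

1. If $w\le\beta$ and $J\le w$, then $J\le\beta$.
2. If $w\le\beta$ and $J>w$, then $w_+^2\ge\frac43w^2$, so $U_+\le(\frac34)^4U$. By (15), $J\le C\beta U^{3/8}\le C\beta(U-U_+)$.
3. If $w>\beta$, then (14) gives $J\le C\beta+C\theta w^2$.

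Moreover, (9) and (14) give $w_+^2\le w^2-\theta w^2/2+J^2$, so that $\sum\theta w^2\le2w_1^2+2\sum J^2$. Altogether,

$$\sum J\le C\beta(n+1)+Cw_1^2+C\sum J^2.$$

Each $J$ is at most $C(\alpha^{1/10}+w_1^2)$, so the last term can be absorbed on the left. Hence

$$\sum J\le C\left(\beta(n+1)+w_1^2\right).$$

Fix $w_1$, and then $\epsilon>0$, so small that this bound is at most $\min(v/12,w_1)$ whenever $n+1\le\epsilon/\beta$. By (12), iterate $n+1$ then has $|\xi-a|\le v/4$ and $w^2\le w_1^2+(\sum J)^2\le2w_1^2$. By (16) it has $U\le C/\beta$, so $w\ge\alpha^{9/32}/C\ge\alpha^{3/10}$. It too lies in (13).

By induction, the iterates stay in (13) for $\lfloor\epsilon/\beta\rfloor$ steps, and (11) proves part (a).

The lower bound in (b) follows from Theorem 1(b), since $0$ and the positive multiples of $g$ fail (4) by (6). The upper bound is proved in Appendix A. ∎

## 4. Discussion and examples

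**4.1. More measurements.** The slow motion does not depend on the special rates of §3. Let the rates be arbitrary, and let $X=(x_1,\dots,x_\ell)$ consist of distinct positive points, with $2\le2\ell<N$. A nonzero sum $k\cdot c$ has at most $N-1$ real zeros, counted with multiplicity. The vectors $k(x_j),k'(x_j)$ are therefore independent, and there is a unique decomposition

$$g=r+\sum_j\left(m_jk(x_j)+d_jk'(x_j)\right) \tag{17}$$

with $r$ orthogonal to all of them.

DEFINITION. $X$ is a *trap* for $g$ if

1. $k\cdot r<0$ on $[0,\infty)\setminus X$, $k''(x_j)\cdot r<0$ for each $j$, and the first component $r_1$ is negative;
2. $d_j\ne0$ for each $j$.

Both conditions persist under small changes of $X$ and $g$.

THEOREM 3. *Let $X$ be a trap for $g$, let $\tau\|g\|<\operatorname{dist}(g,S)$, and let $L\ge1$. There is $\epsilon>0$ with the following property. Let $D(c_0)$ consist of $\ell$ intervals, with centers within $\epsilon$ of the $x_j$ and half-widths $w_j$. Suppose that either*

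(a) *$\beta/L\le w_j\le L\beta$ for each $j$; or*

(b) *$N=2\ell+1$, $c_0$ is independent of $\alpha$, and $\max w_j\le\min(\epsilon,L\min w_j)$.*

*Then, for small $\alpha$ and with full steps, no $c_n$ with $1\le n\le\alpha^{-1/4}/C$ passes (4).*

The proof is in Appendix B. For suitable $L$, one may start at a positive multiple of $r+w^2(1,\dots,1)$, with $w=\beta$ in (a) and $w$ small and fixed in (b). A large multiple makes $\psi'(c_0)$ large and positive. By Theorem 1, the conclusion then applies to the BRD search itself.

Traps surround every solution that is nondegenerate in the following sense. Suppose (17) holds at $X^*$ with all $d_j=0$, all $m_j>0$, and condition 1. Such data exist for every $N\ge2\ell+1$, since $r$ can be formed from the first $2\ell+1$ rates. Then almost every $X$ near $X^*$ is a trap.

To see this, note that $r(X^*)$ is the projection of $g$ on the cone $\{c:k\cdot c\le0\}$. For nearby $X\ne X^*$, the vector $r(X)$ is a different point of that cone. Since $\|g-r\|^2=\|g\|^2-\|r\|^2$, we have $\|r(X)\|<\|r(X^*)\|$. On the other hand,

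$$\frac{\partial}{\partial x_j}\,\tfrac12\|r\|^2=-d_j\,k''(x_j)\cdot r.$$

Thus none of the analytic functions $d_j(X)$ vanishes identically, which proves the assertion.

When $N=2\ell+1$, counting zeros shows that any nonzero $r$ in (17) satisfies condition 1 up to sign. If $g$ is the transform of point masses located in $X$, plus centered nonsingular Gaussian noise, then $X$ is a trap with probability $\frac12$. This applies, with $\ell=4$, to the nine rates used by BRD.

**4.2. Optimal smoothing.** By Theorem 4 and §4.4 of BRD, if $\operatorname{dist}(g,S)<\sigma\sqrt N<\|g\|$, their parameter $\alpha_{\rm opt}$ makes the residual norm equal to $\sigma\sqrt N$. This choice does not exclude long searches.

THEOREM 4. *Take the rates of §3 and $\tau=10^{-6}$. Let $g$ be Gaussian, with any mean and covariance $\sigma^2I$, $\sigma>0$. Let $n(g)$ be the number of steps of the BRD search from zero at $\alpha=\alpha_{\rm opt}$, with $n(g)=0$ unless $0<\alpha_{\rm opt}<\infty$. Then, for large $n$,*

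$$\Pr\{n(g)\ge n\}\ge n^{-8/3}/C,$$

*where $C$ depends on the mean and on $\sigma$. In particular, $n(g)$ has infinite third moment.*

*Proof.* First let $g$ equal (7), with $v\ge1/200$. At $\xi=t_*$ the vector $g-\lambda_0b$ is orthogonal to $b$ and $b_1$. Hence $g=m\,u(t_*)+\lambda_0b$, where $m=1+\lambda_0t_*^2$. Put $\Delta=\lambda_0\|b\|$. For every $F\ge0$,

$$\Big\|g-\int uF\Big\|^2=\Delta^2+\Big\|m\,u(t_*)-\int uF\Big\|^2+2\lambda_0\int(t-t_*)^2F\,dt. \tag{18}$$

A box of mass $m$ and width $\alpha^{1/3}$ centered at $t_*$ gives the smoothed functional the value $\Delta^2+O(\alpha^{2/3})$. Thus $\Delta=\operatorname{dist}(g,S)$, and the minimizer has mass $m+o(1)$ and squared norm $O(\alpha^{-1/3})$. By Schwarz's inequality, at least half of its mass lies farther than $\alpha^{1/3}/C$ from $t_*$. By (18), its squared residual is at least $\Delta^2+\alpha^{2/3}/C$.

Now multiply $g$ by $s>0$, and suppose $\Delta^2<3\sigma^2/s^2<\Delta^2+\zeta$ with $\zeta$ small. The residual is nondecreasing in $\alpha$, so $0<\alpha_{\rm opt}\le C\zeta^{3/2}$. By Theorem 2, the search takes at least $\zeta^{-3/8}/C$ steps.

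As $(s,a,v)$ varies, these data fill a set of volume at least $\zeta/C$ within a fixed bounded region. The Gaussian density is bounded below there. Taking $\zeta$ to be a small multiple of $n^{-8/3}$ completes the proof. ∎

**4.3. Continuation.** The problems of §3 become easy when $\alpha$ is allowed to change during the search.

THEOREM 5. *Under the hypotheses of Theorem 2 there are $\alpha_0>0$ and an integer $j$, depending only on $\tau$, with the following property. Given $\alpha\le\alpha_0$, choose $i$ with $\alpha_0/2<2^i\alpha\le\alpha_0$. Start at zero, and take $j$ full steps with each of the parameters $2^i\alpha,\ 2^{i-1}\alpha,\dots,\alpha$. Then the last iterate passes (4).*

This uses $O(\log(1/\alpha))$ steps. The proof is at the end of Appendix A.

**4.4. Scope.** The bounds are asymptotic, and we have not estimated their constants. They do not cover a fixed quadrature grid, steps longer than the Newton step, or the modified direction which BRD use when inversion fails numerically. The upper bound, the start at zero, and arbitrary damping are treated only for the problems of §3. In particular, we have not proved that the search started at zero enters a trap when $N>3$.

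## Appendix A

Here we prove the upper bound in Theorem 2, and Theorem 5. By Theorem 1, we need only consider full steps from $c_U$.

By §3.3, the iterates reach (12) in a bounded number of steps and then remain in (13) for $\lfloor\epsilon/\beta\rfloor$ steps. For small $w_1$ and large $C_1$, (9) and (14) give $w_+^2\le\frac34w^2$ while $w\ge C_1\beta$. Thus, after $O(\log(1/\alpha))$ steps,

$$w\asymp\beta,\qquad |\xi-t_*|\le v. \tag{A1}$$

**One step.** Suppose that $|\xi-t_*|\le v$, $w=O(\beta)$, and $\omega:=w^3/\alpha\ge4/(3v)$. The constant in $w=O(\beta)$ will affect only how small $\alpha$ must be.

Put $\lambda=\alpha q=-z_3$, which is bounded. Since $\alpha A=O(\alpha/w)=O(w^2)$, we have $z=\alpha Bb_1+\lambda b+O(w^2)$. The last two equations of (8) yield

$$\lambda=\lambda_0-h\alpha B+O(\omega w^2),\qquad \alpha B=\frac{d(\xi)}{2\omega/3+\Gamma}+O(w^2),$$

where $\Gamma=\|b_1\|^2-(b_1\cdot b)^2/\|b\|^2\in[0,2]$ and $\omega w^2=o(1)$.

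By (10), $|d|\le1.04v$. For small $\alpha$ we obtain, in turn,

$$|\alpha B|\le v/50,\qquad 0.4v\le\lambda\le0.55v,\qquad 2wA=1+\xi\alpha B+\xi^2\lambda+O(w^2)\in[1,2].$$

Hence $\alpha/(1.1vw)\le\eta\le C\alpha/w$. For $Z>0$, the minimum of $w^2/3+Z/w$ is $(3Z/2)^{2/3}$. Thus (9) gives $\omega_+\ge1.5/(1.1v)>4/(3v)$, and the lower bound on $\omega$ persists. Furthermore,

$$\delta=\frac{\alpha B}{2\lambda}=-\rho(\xi-t_*)+O(w^2),\qquad \rho\asymp\frac1\omega,\qquad \rho\le\frac{1.04}{0.4\cdot16/9}<\frac32.$$

In the variables $W=w/\alpha^{1/3}>1$ and $E=(\xi-t_*)/\alpha^{1/3}$, the recursion reads

$$E_+=(1-\rho)E+o(W),\qquad W_+^2=\frac{W^2}3+\frac ZW+(E_+-E)^2. \tag{A2}$$

Here $\rho\asymp W^{-3}$, $|1-\rho|\le1-\rho/3$, and $Z=wA/\lambda\asymp1$. If $E$ is bounded, then $\alpha B=o(1)$, so $Z=Z_*+o(1)$ with $Z_*>0$ depending only on $g$.

By (A2), $W\le\sqrt3\,W_+$ and $|E_+-E|\le W_+$. It follows that $|E|/W^3\le CW_+$, and hence $|E_+|\le C_0W_+^4$ for some $C_0$. Enlarge $C_0$ so that $|E|\le C_0W^4$ also holds at (A1). Whenever this inequality holds, $E^2/W^6\le C|E|^{1/2}$, and (A2) gives

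$$W_+^2\le W^2/2+C(1+|E|^{1/2}). \tag{A3}$$

**Counting the steps.** Let $R_0=(v/\alpha^{1/3})^{1/4}$. For $1\le R\le R_0$, say that a bump is at *level* $R$ if

$$|E|\le R^4,\qquad |E|\le C_0W^4,\qquad W^3\ge4/(3v),\qquad W\le C_2R.$$

Choose $C_2$ so that (A1) is at level $R_0$ and $C_2^2\ge8C$, with $C$ from (A3). The one-step estimates apply at every level. At level $R$ they give

$$W_+^2\le\tfrac12W^2+\tfrac14C_2^2R^2,\qquad |E_+|\le\Big(1-\frac1{CR^3}\Big)|E|+o(R). \tag{A4}$$

Thus each level is preserved.

If $R\ge2$, then after $O(R^3)$ steps we have $|E|\le(R/2)^4$ from then on. Three more applications of (A3) give $W\le C_2R/2$, so the bump is at level $R/2$. Summing a geometric series, we reach a level below $2$ in $O(R_0^3)=O(\alpha^{-1/4})$ steps.

**The final steps.** At a level below $2$, (A4) shows that $|E|$ decreases geometrically, up to an error $o(1)$. After a bounded number of steps, $W$ therefore follows the map

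$$\varphi(W)=(W^2/3+Z_*/W)^{1/2}$$

with as small an error as we please.

Put $W_*=(3Z_*/2)^{1/3}$. Then $\varphi\ge W_*$, and $\varphi(W)^2-W_*^2\le(W^2-W_*^2)/3$ for $W\ge W_*$. So the iterates of $\varphi$ converge to $W_*$, uniformly on compact sets. Consequently, for any fixed $\epsilon'>0$ and small $\alpha$,

$$|E_+-E|+|W_+-W|\le\epsilon'$$

at every step after a bounded number.

At such a step the set in (5) has measure $O(\epsilon'\alpha^{1/3})$. The integrand on it is $O(qw\epsilon'\alpha^{1/3})=O(\epsilon'\alpha^{-1/3})$. Thus $\|\psi'(\hat c)\|\le C\epsilon'^2$, and (4) holds if $\epsilon'$ is small enough. This completes the proof of Theorem 2. ∎

*Proof of Theorem 5.* Two full steps from zero reach $c_U$. With the first parameter, a level $R<2$ is then reached in $O(\alpha_0^{-1/4})$ steps. Halving the parameter multiplies $E$ and $W$ by $2^{1/3}$, which leaves the bump at level $2R$. A bounded number of steps restores level $R$, and a bounded number more ensures (4). Take $j$ to exceed the sum of these three bounds. ∎

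## Appendix B

*Proof of Theorem 3.* By condition 1, there are disjoint intervals $I_j$ about the $x_j$ with the following property. If the direction of $c$ is close to that of $r$, then

$$k\cdot c<0\ \text{ outside }\textstyle\bigcup I_j,\qquad k''\cdot c\le-\|c\|/C\ \text{ on }\textstyle\bigcup I_j. \tag{B1}$$

The assumption $r_1<0$ controls large $x$.

**One step.** Let $D(c)$ consist of $\ell$ intervals with centers $\xi=(\xi_j)$ near $X$. Suppose their half-widths $w_j$ are comparable to $w=\max w_j$, which is small. Let $V$ be the span of the vectors $k(\xi_j),k'(\xi_j)$, and let $b_j^0,b_j^1$ be the dual basis of $V$.

On the $i$th interval put $y=x-\xi_i$. There,

$$k\cdot b_j^0=\delta_{ij}+O(y^2),\qquad k\cdot b_j^1=\delta_{ij}y+O(y^2),\qquad k\cdot b=O(y^2)$$

for every unit vector $b\perp V$.

Put $z=\alpha\hat c$ and $R=\|\hat c\|$. Near $\xi_j$ write

$$k\cdot\hat c=A_j+B_jy-Q_jy^2+O(R|y|^3),$$

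and let $H=\max_j(|A_j|+w|B_j|)+Rw^2$. Take inner products of $M(c)\hat c=g-z$ with $b_j^0$, $b_j^1$ and $b$. Odd powers of $y$ integrate to zero, so

$$\begin{aligned}
2w_j(A_j-Q_jw_j^2/3)&=O(1+Hw^3),\\
\tfrac23w_j^3B_j&=d_j(\xi)-b_j^1\cdot z+O(Hw^3),\\
b\cdot(g-z)&=O(Hw^3).
\end{aligned}\tag{B2}$$

Since $\|z\|\le\|g\|$, the first two lines give $H\le C(w^{-2}+Rw^2+Hw)$. Hence $Hw^3=O(w+Rw^5)$, and

$$A_j=Q_jw_j^2/3+O(w^{-1}+Rw^4),\qquad B_j=O(w^{-3}+Rw^2). \tag{B3}$$

The component of $\hat c$ in $V$ is $\sum(A_jb_j^0+B_jb_j^1)$, which is $O(w^{-3}+Rw^2)$.

**Case (a).** Suppose that the numbers $W_j=w_j/\beta$ lie in a fixed compact subset of $(0,\infty)$. Since $\alpha R\le\|g\|$, both $Hw^3$ and the component of $z$ in $V$ are $O(\beta)$. The last line of (B2) gives $z=r(\xi)+O(\beta)$.

Put $q_j=-\frac12k''(\xi_j)\cdot r(\xi)$ and $\nu_j=3d_j(\xi)/(4q_j)$. By (B2) and (B3), for bounded $Y$,

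$$\beta^{-2}\,k(\xi_j+\beta Y)\cdot z=q_j\left(\frac{W_j^2}3+\frac{2\nu_j}{W_j^3}\,Y-Y^2\right)+O(\beta).$$

Together with (B1), this shows that $D(\hat c)$ again consists of $\ell$ intervals, with

$$\xi_{j,+}=\xi_j+O(\beta),\qquad W_{j,+}^2=\frac{W_j^2}3+\frac{\nu_j^2}{W_j^6}+O(\beta). \tag{B4}$$

In a fixed neighborhood of $X$, each $|\nu_j|$ lies between two positive constants. Choose $\underline W\le1/L$ so small that $W^2/3+\nu_j^2/W^6\ge2\underline W^2$ for all $W>0$. Then choose $\overline W\ge L$ so large that $\overline W^2/3+\nu_j^2/\underline W^6\le\overline W^2/2$.

For small $\alpha$, (B4) preserves $[\underline W,\overline W]$ while $\xi$ stays in the neighborhood. If $\epsilon$ is small, leaving the neighborhood takes at least $1/(C\beta)$ steps. Until then $\|\alpha\hat c\|=O(1)$ and $\|Kf_{\hat c}\|\asymp\beta^3/\alpha\to\infty$, so (6) applies.

**Case (b).** Now $V^\perp$ is spanned by $b=r(\xi)/\|r(\xi)\|$, and $b\cdot g\ge1/C$. The last line of (B2) gives

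$$1/C\le\alpha R+C(w+Rw^5),$$

so $1/R=O(\alpha+w^5)$ for small $w$.

Suppose $C_1\beta\le w\le\epsilon$, and that the ratios of the half-widths are at most $2L$. Then $\hat c/R=\pm b+O(\alpha/w^3+w^2)$. The sign is positive because $g\cdot\hat c>0$. Thus (B1) applies, and $Q_j\asymp R$.

Put $e=w+\alpha/w^4$. By (B3), for $y=O(w)$,

$$k(\xi_j+y)\cdot\hat c=Q_j\left(w_j^2/3-y^2+O(ew^2)\right).$$

Therefore

$$w_{j,+}=3^{-1/2}w_j\,(1+O(e)),\qquad \xi_{j,+}=\xi_j+O(ew).$$

For small $\epsilon$ and large $C_1$, the widths decrease geometrically. The sum of $e$ over the steps with $w\ge C_1\beta$ is then $O(\epsilon+C_1^{-4})$. By induction, the ratios remain at most $2L$, and the centers remain as close to $X$ as we please.

During these steps $\|\alpha\hat c\|\le C\alpha w^{-3}\|Kf_{\hat c}\|$, so (4) fails by (6). When $w$ first falls below $C_1\beta$, all the half-widths are comparable to $\beta$. Case (a), with a larger $L$, now applies, since the neighborhood of $X$ used there does not depend on $L$. ∎
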